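# The Price of Modularity in IQC Based Analysis of Systems with Several Impulsive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what is lost if a linear discrete-time system with $m$ unsynchronized impulsive operators is analyzed by integral quadratic constraints with a separate time-invariant multiplier for each operator. The best bound on the energy gain obtainable in this way equals the worst-case gain of copies of the system on which each operator acts in its own constant orthonormal basis. A hierarchy of linear matrix inequalities converges to this bound.

This characterization yields sharp constants. Over all uniformly stable cascades of operators with periods $N_1\le\dots\le N_m$ and unknown phases, the largest ratio of the bound to the true gain is $\sqrt{N_1\cdots N_{m-1}}$. If two operators are aperiodic, the ratio is unbounded over such cascades. For uniformly stable parallel connections it never exceeds $2m-1$, which is best possible if all operators are aperiodic. Finally, we exhibit a loop with two samplers of period $N\ge2$ that is deadbeat for every gain $a$, but has a modular certificate if and only if $|a|<N^2\sin^2\frac{\pi}{2N}$.

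## 1. Introduction

Samplers, resets and intermittent communication links act on a system only at certain time instants. Holicki and Scherer [1] model such an effect by an impulsive operator in feedback with a linear time-invariant (LTI) system, and they describe this operator by integral quadratic constraints (IQCs) [2, 3]. Their main argument for this approach is its modularity: every block receives its own multiplier, and the multipliers are then combined in one linear matrix inequality (LMI). IQCs are used in a similar spirit for asynchronous sampling in [4, 5].

Modularity is especially attractive if there are several unsynchronized impulsive operators. Lyapunov tests based on clocks or paths, including the exact ones in [6], need one Lyapunov matrix for each combination of clock values or paths. Separate multipliers avoid this product. The discussion of conservatism in [1] concerns a single operator and the length of its filter. We ask instead: *what does modularity itself cost, if each operator may use any valid time-invariant multiplier of any order?*

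We answer this question for stability and the energy gain, with independent schedules of unknown phase.

- Theorem 2.6 identifies the systems that a modular test certifies. They consist of copies of the plant, with each operator acting on the copies in its own constant orthonormal basis. The test thus retains all dwell-time information and forgets that different operators commute.
- Theorem 3.2 gives the exact worst-case loss for uniformly stable cascades. For parallel connections it gives a bound independent of the dwell-times, which is sharp for aperiodic operators.
- Theorem 3.5 shows that, in feedback, a modular test can fail for a deadbeat system of order one.

Exactness of scalings against enlarged classes of norm-bounded uncertainties is classical [7, 8, 9], and [10] gives converse theorems for uncertainty sets that are defined by an IQC. The idea of achieving exactness by passing to copies of the plant comes from the theory of the structured singular value [11, 12]. The closest precursor of Theorem 2.6 is due to Kharitenko and Scherer [13], who prove exactness of the O'Shea–Zames–Falb test for copies of a Lur'e system. Without copies, that test is not necessary [14]. Like [13], we obtain the copies by factoring a dual variable.

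The results [7–9, 11–13] concern prescribed families of multipliers. Ours covers all valid dynamic multipliers for blocks with constraints on their timing, produces terminal costs, needs no stability of the linear part, and leads to exact values of the gap. Our lower bounds use unbiased and nearly unbiased bases, a device borrowed from quantum steering [15, 16]. In particular, the parallel example adapts the functional in [15].

**Outline.** Sections 2.1 and 2.2 describe the setting and the modular tests. Section 2.3 introduces mixed interconnections, and Section 2.4 contains the characterization. Section 3 applies it to cascades, parallel connections, a feedback loop and a pair of sample-and-hold elements. Two routine lemmas are proved in the appendix.

**Notation.** We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|$ for the norm of $\ell_2=\ell_2(\mathbb N_0)$ and for operator norms. The operation $\operatorname{col}$ stacks its arguments, and $\jmath$ is the imaginary unit. All projections are orthogonal. We use Finsler's lemma in this form: if a quadratic form $q$ is negative definite on the kernel of a positive semidefinite form $R$, then $q-\kappa R$ is negative definite for all large $\kappa$.

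## 2. Analysis

### 2.1. Problem Setting

For real matrices and $t\in\mathbb N_0$, consider

$$
\begin{pmatrix}x(t+1)\\ z(t)\\ e(t)\end{pmatrix}
=\begin{pmatrix}A&B_w&B\\ C_z&D_{zw}&D_{zd}\\ C&D_{ew}&D\end{pmatrix}
\begin{pmatrix}x(t)\\ w(t)\\ d(t)\end{pmatrix}, \tag{1a}
$$

$$
w_i(t)=\Delta_i(z_i)(t):=\delta_i(t)z_i(t),\qquad i=1,\dots,m, \tag{1b}
$$

where $z=\operatorname{col}(z_1,\dots,z_m)$ and $w=\operatorname{col}(w_1,\dots,w_m)$. The signals $z_i$ may be vector valued. The *schedule* $\delta_i$ equals one at the impulse instants of $\Delta_i$ and zero otherwise.

Each schedule ranges, independently of the others, over a nonempty set $\Sigma_i\subset\{0,1\}^{\mathbb Z}$ that is invariant under time shifts in both directions. We put

$$N_i:=\text{number of elements of }\Sigma_i\in\mathbb N\cup\{\infty\}.$$

The main example is the range dwell-time condition of [1], in which ones recur in both time directions and are separated by between $T_{\min}$ and $T_{\max}$ zeros. If $T_{\min}=T_{\max}$, then $N_i=T_{\min}+1$ is the period, and we call $\Delta_i$ *periodic*. If $T_{\min}<T_{\max}$, then $N_i=\infty$, and we call $\Delta_i$ *aperiodic*. Arbitrary and minimum dwell-times are covered as well.

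### 2.2. Recap of Modular IQC Tests

Attach to each operator a filter

$$
\begin{pmatrix}\xi_i(t+1)\\ y_i(t)\end{pmatrix}
=\begin{pmatrix}A_{\Psi_i}&B_{\Psi_i}\\ C_{\Psi_i}&D_{\Psi_i}\end{pmatrix}
\begin{pmatrix}\xi_i(t)\\ \operatorname{col}(z_i(t),w_i(t))\end{pmatrix},\qquad \xi_i(0)=0, \tag{2}
$$

with Schur stable $A_{\Psi_i}$, and a symmetric matrix $M_i$. Let $\xi=\operatorname{col}(\xi_1,\dots,\xi_m)$, and let $V(\xi,x)$ be the quadratic form of a symmetric matrix $X$. The main LMI in [1, Theorem 2.8] then reads as

$$
V(\xi_+,x_+)-V(\xi,x)+\sum_{i=1}^m y_i^\top M_iy_i+|e|^2-\gamma^2|d|^2<0
\quad\text{for all }(\xi,x,w,d)\ne0. \tag{3}
$$

Here the successor states $\xi_+,x_+$ and the outputs are given by (1a) and (2).

**Definition 2.1 (Modular Certificate).** A modular certificate of level $\gamma$ consists of filters (2) and symmetric matrices $M_1,\dots,M_m,X$ such that (3) holds and

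$$
\sum_{t=0}^\infty y_i(t)^\top M_iy_i(t)\ge0 \tag{IQC}
$$

for all $i$, all $\delta_i\in\Sigma_i$ and all $z_i\in\ell_2$, with $w_i=\delta_iz_i$.

This definition is deliberately weak, so that our lower bounds apply to all the usual tests. An IQC with a bounded terminal cost implies (IQC), because $\xi_i(t)\to0$. The IQCs in [1, Lemmas 2.9, 2.11 and 2.14] are therefore included. They are stated for an impulse at time $-1$, but delaying $z_i$ shows that they yield (IQC) for every phase. Clock-dependent multipliers as in [17] are not included.

For the converse direction, a special class of multipliers suggested in [1, Remark 2.19] will suffice. For $L\in\mathbb N$, let

$$
\mathcal G_i(L):=\big\{\operatorname{col}(\zeta_0,\delta(0)\zeta_0,\dots,\zeta_{L-1},\delta(L-1)\zeta_{L-1}):\ \delta\in\Sigma_i,\ \zeta_k\in\mathbb R^{\dim z_i}\big\},
$$

$$
\mathcal M_i(L):=\{M=M^\top:\ u^\top Mu\ge0\text{ for all }u\in\mathcal G_i(L)\}.
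$$

The cone $\mathcal M_i(L)$ is described by one LMI for each admissible *path* $(\delta(0),\dots,\delta(L-1))$. The *shift filter of length $\nu$* is

$$
\xi_i(t)=\operatorname{col}\big(z_i(t-\nu),w_i(t-\nu),\dots,z_i(t-1),w_i(t-1)\big),\qquad
y_i(t)=\operatorname{col}\big(\xi_i(t),z_i(t),w_i(t)\big), \tag{4}
$$

where signals vanish at negative times. With this filter we supplement (3) by

$$
M_i\in\mathcal M_i(\nu+1),\qquad Z_i\in\mathcal M_i(\nu),\qquad X-\operatorname{diag}(Z_1,\dots,Z_m,0)\succ0. \tag{5}
$$

No constraint in (3) or (5) refers to a combination of paths of different operators.

### 2.3. Mixed Interconnections

To run $r$ copies of (1a), we let all signals be matrices with $r$ columns. The equations (1a) remain unchanged.

**Definition 2.2 (Mixed Interconnection).** Choose $r\in\mathbb N$ and, for each $i$, an orthogonal matrix $U_i\in\mathbb R^{r\times r}$ and schedules $\delta_i^1,\dots,\delta_i^r\in\Sigma_i$. The corresponding mixed interconnection consists of $r$ copies of (1a) together with

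$$
w_i(t)=z_i(t)\Theta_i(t),\qquad \Theta_i(t):=U_i^\top\operatorname{diag}\big(\delta_i^1(t),\dots,\delta_i^r(t)\big)U_i. \tag{6}
$$

We abbreviate (6) as $w(t)=\boldsymbol\Delta_t(z(t))$.

For $r=1$ we recover (1). Equivalently to (6), one can write

$$
\Theta_i(t)=\sum_{\delta\in\Sigma_i}\delta(t)E_i(\delta), \tag{7}
$$

where the $E_i(\delta)$ are projections, finitely many of them nonzero, that sum to $I$. Their ranges are then mutually orthogonal. The values of one $\Theta_i$ commute with each other, but they need not commute with those of another.

**Definition 2.3 (Uniform Stability and Gains).** A family of mixed interconnections is uniformly stable if there are $\kappa>0$ and $\rho\in(0,1)$ such that, for each member and all $t$,

- the map $w\mapsto w-\boldsymbol\Delta_t(D_{zw}w)$ is invertible (well-posedness), and its inverse has norm at most $\kappa$;
- $|x(t)|\le\kappa\rho^t|x(0)|$ holds if $d=0$.

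We denote by $\gamma_{\rm mix}$ the supremum of the energy gains from $d$ to $e$, for $x(0)=0$, over all mixed interconnections. The supremum over those with $r=1$ is $\gamma_{\rm true}$. Either number is set to $\infty$ if its family is not uniformly stable.

With a mixed interconnection we associate the bounded operator $\mathcal L:(x(\cdot+1),w)\mapsto(f,g)$ on $\ell_2$, defined by $x(0)=0$ and

$$
f(t)=x(t+1)-Ax(t)-B_ww(t),\qquad g(t)=w(t)-\boldsymbol\Delta_t\big(C_zx(t)+D_{zw}w(t)\big).
$$

**Lemma 2.4.** *Either of the two families in Definition 2.3 is uniformly stable if and only if its operators $\mathcal L$ have uniformly bounded inverses.*

**Lemma 2.5.** *To bound $\gamma_{\rm mix}$ from below or to disprove uniform stability, one may use complex signals and Hermitian projections in (7). This remains true for a plant with complex matrices, regarded as a real plant of twice the size.*

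### 2.4. Main Analysis Result

**Theorem 2.6 (What a Modular Test Certifies).** *For $\gamma>0$, the following statements are equivalent.*

*(a) The LMIs (3) and (5) are feasible for the shift filters (4) of some length $\nu$.*

*(b) There is a modular certificate of level $\gamma$. Moreover, for all schedules, (1) is well-posed and satisfies $x\in\ell_2$ for $d=0$ and every $x(0)$.*

*(c) The mixed interconnections are uniformly stable and $\gamma_{\rm mix}<\gamma$.*

The second sentence in (b) is what the terminal cost or homotopy condition of an IQC theorem serves to establish. We let $\gamma_{\rm iqc}$ be the infimum of all $\gamma$ with (b), which is the best bound that a modular test can deliver. The theorem says that

$$\gamma_{\rm iqc}=\gamma_{\rm mix}.$$

For $m=1$, multiplication with $U_1^\top$ decouples the copies, so that $\gamma_{\rm iqc}=\gamma_{\rm true}$. Any gap for $m\ge2$ is thus caused by modularity alone. Pure stability tests are obtained by omitting $d$ and $e$.

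We prepare the proof with a finite-horizon result. A *segment* of length $L$ is a solution of (1a) for $t=0,\dots,L-1$. We identify it with

$$v=\operatorname{col}(x(0),w(0),d(0),\dots,w(L-1),d(L-1))$$

and write $H_iv:=\operatorname{col}(z_i(0),w_i(0),\dots,z_i(L-1),w_i(L-1))$. A *mixed segment* is a matrix whose columns are segments and which satisfies (6) for $t<L$, for some choice of the data in Definition 2.2.

**Lemma 2.7.** *Let $Q$ be symmetric with $\operatorname{tr}(Y^\top QY)<0$ for all nonzero mixed segments $Y$ of length $L$. Then there are $M_i\in\mathcal M_i(L)$ with $Q+\sum_iH_i^\top M_iH_i\prec0$.*

*Proof.* Suppose not. Separate the convex set of the matrices $Q+\sum_iH_i^\top M_iH_i$ from the open cone of negative definite matrices. Since each $\mathcal M_i(L)$ is a cone, this gives $W\succcurlyeq0$ with $W\ne0$,

$$
\operatorname{tr}(QW)\ge0\quad\text{and}\quad \operatorname{tr}(M_iH_iWH_i^\top)\ge0\quad\text{for all }M_i\in\mathcal M_i(L).
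$$

The convex cone generated by the matrices $uu^\top$ with $u\in\mathcal G_i(L)$ is closed, because it is generated by a compact set of matrices of trace one. Its dual cone is $\mathcal M_i(L)$. Hence it contains $H_iWH_i^\top$. In other words, $H_iWH_i^\top=Y_iY_i^\top$ for a matrix $Y_i$ with columns in $\mathcal G_i(L)$.

Factor $W=YY^\top$, and append zero columns until $Y,Y_1,\dots,Y_m$ have the same number $r$ of columns. From $(H_iY)(H_iY)^\top=Y_iY_i^\top$ we obtain orthogonal matrices $U_i$ with $H_iYU_i^\top=Y_i$. Let $\delta_i^k$ be a schedule associated with the $k$-th column of $Y_i$. The signals of $Y$ then satisfy

$$w_i(t)U_i^\top=z_i(t)U_i^\top\operatorname{diag}(\delta_i^1(t),\dots,\delta_i^r(t)),$$

which is (6). Thus $Y$ is a nonzero mixed segment with $\operatorname{tr}(Y^\top QY)\ge0$, a contradiction. ∎

*Proof of Theorem 2.6.*

**(a) implies (b).** If $w_i=\delta_iz_i$, then $y_i(t)\in\mathcal G_i(\nu+1)$ and $\xi_i(t)\in\mathcal G_i(\nu)$ for all $t$. By (5), we get $y_i(t)^\top M_iy_i(t)\ge0$, and hence (IQC), as well as $V(\xi(t),x(t))\ge0$.

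If $w\ne0$ solved $w=\boldsymbol\Delta_t(D_{zw}w)$, then (3) at $(\xi,x,w,d)=(0,0,w,0)$ would make a sum of nonnegative terms negative. So (1) is well-posed. For $d=0$, the nonnegative function $V$ decreases by at least a fixed positive multiple of $|x(t)|^2$ in each step. Hence $x\in\ell_2$.

**(b) implies (c).** Fix a mixed interconnection. The positive constants $\varepsilon,c_1,c_2$ below do not depend on this choice. Take any $x,w,d\in\ell_2$ with $x(0)=0$. Define $z,e$ by the output equations in (1a), define $\xi,y_i$ by (2), and put

$$f(t):=x(t+1)-Ax(t)-B_ww(t)-Bd(t),\qquad g(t):=w(t)-\boldsymbol\Delta_t(z(t)).$$

Apply the strict inequality (3) to each column, absorb the terms involving $f$ by Young's inequality, and sum over time. This gives

$$
\sum_i\langle y_i,M_iy_i\rangle_{\ell_2}+\|e\|^2-\gamma^2\|d\|^2+2\varepsilon\|(x,w,d)\|^2\le c_1\|f\|^2.
$$

Let $y_i^0$ be the response of the $i$-th filter to $\operatorname{col}(z_i,z_i\Theta_i)$. Since $U_i$ is constant, each column of $y_i^0U_i^\top$ is the response to an input of the form $\operatorname{col}(\zeta,\delta_i^k\zeta)$. Orthogonality of $U_i$ and (IQC) yield $\langle y_i^0,M_iy_i^0\rangle_{\ell_2}\ge0$. Moreover, $\|y_i^0\|$ and $\|y_i-y_i^0\|$ are bounded by fixed multiples of $\|(x,w,d)\|$ and $\|g\|$, respectively. A second use of Young's inequality leads to

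$$
\|e\|^2-\gamma^2\|d\|^2+\varepsilon\|(x,w,d)\|^2\le c_2\|(f,g)\|^2. \tag{8}
$$

For $d=0$, this is a common lower bound for all operators $\mathcal L$.

Suppose first that all $U_i=I$. The copies are then decoupled. By the second part of (b) and shift invariance, the range of $\mathcal L$ contains all finitely supported sequences. Being bounded below with dense range, $\mathcal L$ is invertible.

In general we may assume $\det U_i=1$, since changing the sign of a row of $U_i$ does not affect $\Theta_i$. Join each $U_i$ to $I$ by a continuous path of orthogonal matrices. Along these paths, $\mathcal L$ is norm continuous and has a common lower bound. By a Neumann series argument, it stays invertible. Lemma 2.4 now gives uniform stability, and (8) with $f=g=0$ gives $\gamma_{\rm mix}<\gamma$.

**(c) implies (a).**

*Step 1: A uniform estimate.* We write time as a subscript and abbreviate $\sigma_k:=|e_k|^2-\gamma^2|d_k|^2$. By superposition and uniform stability, there is $\kappa_0$ such that all mixed trajectories with $d\in\ell_2$ satisfy

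$$\|e\|\le\gamma_{\rm mix}\|d\|+\kappa_0|x_0|,\qquad \|(x,w)\|\le\kappa_0(\|d\|+|x_0|).$$

Using $\gamma_{\rm mix}<\gamma$, causality and shift invariance, we find $\varepsilon,c>0$ with

$$
\sum_{k=s}^{t}\big(\sigma_k+\varepsilon|(x_k,w_k,d_k)|^2\big)\le c|x_s|^2\qquad(0\le s\le t) \tag{9}
$$

for all mixed trajectories. Fix $\nu\ge1$ such that $L:=\nu+1$ satisfies $\varepsilon L>c$.

*Step 2: Multipliers and terminal costs.* Consider the quadratic forms

$$
q:=\sum_{k=0}^{\nu}(\sigma_k+\varepsilon|x_k|^2)-\varepsilon L|x_0|^2,\qquad
S_0:=\sum_{k=0}^{\nu-1}\big(\varepsilon(\nu-k)|x_k|^2-(k+1)\sigma_k\big).
$$

On nonzero mixed segments of length $L$, (9) gives

$$q\le(c-\varepsilon L)|x_0|^2-\varepsilon\sum_{k=0}^\nu|(w_k,d_k)|^2<0.$$

On nonzero mixed segments of length $\nu$, we sum (9) with $t=\nu-1$ over $s=0,\dots,\nu-1$ and obtain

$$S_0\ge\sum_{k=0}^{\nu-1}\big((\varepsilon L-c)|x_k|^2+\varepsilon(k+1)|(w_k,d_k)|^2\big)>0.$$

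Let $\xi_i$ and $y_i$ be given by (4) at time $\nu$. Two applications of Lemma 2.7 provide $\hat M_i\in\mathcal M_i(\nu+1)$ and $\hat Z_i\in\mathcal M_i(\nu)$ with

$$
q+\sum_iy_i^\top\hat M_iy_i<0,\qquad S_0-\sum_i\xi_i^\top\hat Z_i\xi_i>0 \tag{10}
$$

on all nonzero segments of (1a) of lengths $L$ and $\nu$, respectively. From here on there is only one copy.

*Step 3: Arbitrary histories.* The LMI (3) also involves pairs $(\xi,x)$ that no segment produces. We therefore regard the history

$$h:=\big((x_k,z_k,w_k,d_k)_{k=0}^{\nu-1},\ x_\nu\big)$$

as a free variable, with $e_k$ still defined by (1a). Its residuals are

$$R_k:=|x_{k+1}-Ax_k-B_ww_k-Bd_k|^2+|z_k-C_zx_k-D_{zw}w_k-D_{zd}d_k|^2.$$

Given $h,w_\nu,d_\nu$, define $z_\nu$ and $x_{\nu+1}$ by (1a), so that $R_\nu=0$. Let $h_+$ be the history shifted by one step, and put

$$S(h):=S_0(h)+\kappa\sum_{k=0}^{\nu-1}(k+1)R_k.$$

Shifting the summation indices gives the identity

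$$
S(h_+)-S(h)+L\sigma_\nu=q-\kappa\sum_{k=0}^{\nu-1}R_k.
$$

The residuals vanish exactly on segments. By (10) and Finsler's lemma, we can thus fix $\kappa$ so large that

$$
S(h_+)-S(h)+L\sigma_\nu+\sum_iy_i^\top\hat M_iy_i<0,\qquad S(h)>\sum_i\xi_i^\top\hat Z_i\xi_i \tag{11}
$$

for all $(h,w_\nu,d_\nu)\ne0$ and all $h\ne0$, respectively.

*Step 4: The storage function.* The history consists of $\xi$, of $x:=x_\nu$ and of $\eta:=(x_k,d_k)_{k<\nu}$. By (11), $S$ is positive definite in $\eta$ if $\xi=0$ and $x=0$. Hence

$$V(\xi,x):=\frac1L\min_\eta S(h)$$

is a well-defined quadratic form. Put $M_i:=\hat M_i/L$ and $Z_i:=\hat Z_i/L$, and evaluate (11) at the minimizing $\eta$. The second inequality gives the last condition in (5). Since $LV(\xi_+,x_+)\le S(h_+)$, the first one gives (3). ∎

For periodic operators, the clock based IQCs of [1] already achieve $\gamma_{\rm iqc}$.

**Corollary 2.8.** *Let all operators be periodic, and let (a) hold with length $\nu$. For the same filters, there are $X$, $M_i$ and $Z_{i,0},\dots,Z_{i,N_i-1}$ that satisfy (3), the conditions*

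$$X-\operatorname{diag}(Z_{1,k_1},\dots,Z_{m,k_m},0)\succ0\quad\text{for all }k_1,\dots,k_m,$$

*and the inequalities of [1, Lemma 2.11]. The latter require*

$$\xi_{i,+}^\top Z_{i,k+1}\xi_{i,+}-\xi_i^\top Z_{i,k}\xi_i+y_i^\top M_iy_i\ge0$$

*for all $\xi_i,z_i$, where $Z_{i,N_i}:=Z_{i,0}$, and where $w_i=z_i$ for $k=N_i-1$ and $w_i=0$ otherwise.*

*Proof.* Add a small positive multiple of $I$ to each $M_i$, which preserves (3). The clock value $k$ determines the preceding path $p_0,\dots,p_{\nu-1}$. For $\xi_i=\operatorname{col}(z_{i,l},w_{i,l})_{l<\nu}$, define

$$\xi_i^\top Z_{i,k}\xi_i:=-\kappa\sum_{l<\nu}(l+1)|w_{i,l}-p_lz_{i,l}|^2.$$

The left side of the last inequality in the statement becomes $y_i^\top M_iy_i+\kappa\sum_{l<\nu}|w_{i,l}-p_lz_{i,l}|^2$. Where these residuals vanish, $y_i^\top M_iy_i$ is positive definite. Where they vanish for all $i$, so is $V$, by (5). Finsler's lemma gives both claims for large $\kappa$. ∎

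## 3. The Price of Modularity

### 3.1. Problem Description

We now fix the sets $\Sigma_i$ and ask how large $\gamma_{\rm iqc}/\gamma_{\rm true}$ can be as the plant varies. The state and channel dimensions are not restricted.

Some structure is needed for a finite answer. If $N_1,N_2\ge2$, consider

$$e=(\Delta_1\Delta_2-\Delta_2\Delta_1)d,$$

which has the form (1) with two channels per operator. Here $\gamma_{\rm true}=0$. In a mixed interconnection, we can take $\Theta_1(0)$ and $\Theta_2(0)$ to be the projections onto two lines at an angle of $\pi/4$. Their commutator has norm $1/2$, and so $\gamma_{\rm iqc}\ge1/2$.

**Definition 3.1 (Cascades and Parallel Connections).** The interconnection (1) is a *cascade* if, for some numbering of the operators and some partition $x=\operatorname{col}(x_1,\dots,x_m)$, the matrices $A,B_w,C_z,D_{zw}$ are block lower triangular. Empty blocks $x_i$ are allowed.

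For a uniformly stable cascade, let $\mathcal T_\delta$ be the map from $d$ to $e$ under the schedules $\delta=(\delta_1,\dots,\delta_m)$. The cascade is a *parallel connection* if $\mathcal T_\delta$ is a sum of $m$ operators of which the $i$-th depends only on $\delta_i$.

Each stage of a cascade may contain feedback around its own operator, as a sample-and-hold element does. A cascade is parallel if no signal path passes through two different operators. Uniform stability refers here to the original family, with $r=1$.

### 3.2. Main Result

**Theorem 3.2 (Sharp Constants).** *Let $N_{(1)}\le\dots\le N_{(m)}$ be the numbers $N_i$ in increasing order, and put $\Gamma:=\sqrt{N_{(1)}\cdots N_{(m-1)}}\in[1,\infty]$.*

*(a) If $\Gamma<\infty$, every uniformly stable cascade satisfies*

$$\gamma_{\rm true}\le\gamma_{\rm iqc}\le\Gamma\,\gamma_{\rm true},$$

*and there is one with $\gamma_{\rm true}=1$ and $\gamma_{\rm iqc}=\Gamma$. If $\Gamma=\infty$, there are uniformly stable cascades with $\gamma_{\rm true}=1$ and arbitrarily large $\gamma_{\rm iqc}$.*

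*(b) Every uniformly stable parallel connection satisfies $\gamma_{\rm iqc}\le(2m-1)\gamma_{\rm true}$. If all $N_i\ge2^s$ for some $s\in\mathbb N$, there is one with $\gamma_{\rm true}>0$ and*

$$\frac{\gamma_{\rm iqc}}{\gamma_{\rm true}}\ge\frac{2m-1}{1+2(m-1)\cos^s\frac{\pi}{2m}}.$$

*In particular, $2m-1$ is the best constant if all operators are aperiodic.*

The operator with the most schedules does not enter $\Gamma$. A cascade with one aperiodic operator and otherwise periodic ones therefore has bounded conservatism, while a second aperiodic operator removes every bound. The upper estimates rest on the following product formula.

**Lemma 3.3.** *For a uniformly stable cascade, numbered as in Definition 3.1, the mixed interconnections are uniformly stable. For $x(0)=0$ they satisfy*

$$
e=\sum_{\delta_1\in\Sigma_1}\cdots\sum_{\delta_m\in\Sigma_m}(\mathcal T_\delta d)\,E_1(\delta_1)\cdots E_m(\delta_m), \tag{12}
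$$

*where $\mathcal T_\delta$ acts on each column.*

*Proof.* The transition matrices of the cascade and the inverses in Definition 2.3 are block triangular. Hence each stage is uniformly stable on its own. In a mixed interconnection, multiplying the signals of stage $i$ by $U_i^\top$ splits that stage into $r$ unmixed ones. By Lemma 2.4, the diagonal blocks of the block triangular operator $\mathcal L$ have uniformly bounded inverses. Its other blocks are uniformly bounded, so the inverses of $\mathcal L$ are uniformly bounded too. This proves uniform stability.

Let $\zeta_i:=\operatorname{col}(d,x_1,w_1,\dots,x_i,w_i)$ and $\zeta_0:=d$. In (1), stage $i$ defines a linear map $\mathcal H_i(\delta_i):\zeta_{i-1}\mapsto\zeta_i$. Multiplying the mixed equations of this stage by $E_i(\delta_i)$ gives

$$\zeta_iE_i(\delta_i)=\big(\mathcal H_i(\delta_i)\zeta_{i-1}\big)E_i(\delta_i).$$

Sum over $\delta_i$ and use induction on $i$. This yields (12), because maps acting on columns commute with right multiplication by constant matrices. ∎

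*Proof of Theorem 3.2.* By Theorem 2.6, it suffices to estimate $\gamma_{\rm mix}$. Clearly $\gamma_{\rm true}\le\gamma_{\rm mix}$.

**Upper bounds.** If operators $\mathcal S_\delta$ have norm at most $\gamma_{\rm true}$, then orthogonality of the projections gives

$$
\Big\|\sum_{\delta\in\Sigma_i}(\mathcal S_\delta d)E_i(\delta)\Big\|^2=\sum_{\delta\in\Sigma_i}\|\mathcal S_\delta(dE_i(\delta))\|^2\le\gamma_{\rm true}^2\|d\|^2. \tag{13}
$$

For (a), let $j$ be a stage with the largest $N_j$. Put

$$\alpha=(\delta_1,\dots,\delta_{j-1}),\qquad P_\alpha=E_1(\delta_1)\cdots E_{j-1}(\delta_{j-1}),$$

$$\beta=(\delta_{j+1},\dots,\delta_m),\qquad Q_\beta=E_m(\delta_m)\cdots E_{j+1}(\delta_{j+1}).$$

For $d,v\in\ell_2$, repeated use of Pythagoras' theorem shows $\sum_\alpha\|dP_\alpha\|^2=\|d\|^2$ and $\sum_\beta\|vQ_\beta\|^2=\|v\|^2$. There are $\Gamma^2$ pairs $(\alpha,\beta)$. By (12), (13) and the Cauchy–Schwarz inequality,

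$$
\langle v,e\rangle_{\ell_2}
=\sum_{\alpha,\beta}\Big\langle vQ_\beta,\sum_{\delta_j}\big(\mathcal T_{(\alpha,\delta_j,\beta)}(dP_\alpha)\big)E_j(\delta_j)\Big\rangle_{\ell_2}
\le\gamma_{\rm true}\sum_{\alpha,\beta}\|vQ_\beta\|\,\|dP_\alpha\|
\le\Gamma\gamma_{\rm true}\|v\|\|d\|.
$$

For (b), fix a tuple $\delta^\circ$ of schedules, and let $\delta^\circ[i,\delta_i]$ result from replacing its $i$-th entry by $\delta_i$. A parallel connection satisfies

$$\mathcal T_\delta=\sum_{i=1}^m\mathcal T_{\delta^\circ[i,\delta_i]}-(m-1)\mathcal T_{\delta^\circ}.$$

Insert this into (12). In each term, the projections of all operators on which that term does not depend sum to $I$. Then (13) gives the bound $(2m-1)\gamma_{\rm true}$.

**Selectors.** Both lower bounds use the same building block. For a path $p=(p_0,\dots,p_{L-1})$ of $\Delta_i$, connect $L$ gates in series, with a unit delay between neighbours. Gate $l$ is $\Delta_i$ if $p_l=1$ and $I-\Delta_i$ if $p_l=0$. All gates are channels of the one operator $\Delta_i$.

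This *selector* passes its input at time $t$ to its output at time $t+L-1$ if $\delta_i$ follows $p$ from time $t$ on, and it blocks the input otherwise. In a mixed interconnection, it multiplies this input from the right by the sum of the $E_i(\delta)$ over all $\delta$ that follow $p$ from time $t$ on.

Given integers $1\le K_i\le N_i$, we can choose $L$ so large that each $\Delta_i$ has $K_i$ distinct admissible paths of length $L$. The corresponding selectors have two properties.

1. In (1), at most one of the $K_i$ selectors passes an input that arrives at a given time.
2. Given a time and $K_i$ projections that sum to $I$, there is a choice of (7) for which the $k$-th selector multiplies the input arriving at that time by the $k$-th projection.

For the second property, assign the $k$-th projection to a schedule that follows the $k$-th path from the given time on. The networks constructed below have no cycles. Their states vanish after a fixed number of steps if $d=0$, and they are uniformly stable.

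**Lower bound in (a).** Number the operators so that $N_1\le\dots\le N_m$, and take integers $K_1\le\dots\le K_m$ with $1\le K_i\le N_i$. We use complex signals, as permitted by Lemma 2.5.

Choose nested spaces of row vectors $\mathcal V_1\subset\dots\subset\mathcal V_m=\mathbb C^{1\times K_m}$ with $\dim\mathcal V_i=K_i$. Start with an orthonormal basis $(b_{1,k})_k$ of $\mathcal V_1$. To obtain $(b_{i+1,l})_l$, extend $(b_{i,k})_k$ to an orthonormal basis of $\mathcal V_{i+1}$ and apply the unitary Fourier matrix. The entries

$$F_i(l,k):=\sqrt{K_{i+1}}\;b_{i+1,l}\,b_{i,k}^*$$

of $F_i\in\mathbb C^{K_{i+1}\times K_i}$ then have modulus one. Let $\mathcal S_i$ be the diagonal arrangement of the $K_i$ selectors of $\Delta_i$, and consider the cascade

$$e=\mathcal S_mF_{m-1}\mathcal S_{m-1}\cdots F_1\mathcal S_1d.$$

By the first property, it acts as a delay followed by a time-varying matrix with at most one nonzero entry, which has modulus one. Such an entry occurs for suitable schedules. Hence $\gamma_{\rm true}=1$.

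Now take $r=K_m$, and let $B_i$ be the matrix with the rows $b_{i,k}$, so that $|B_i|=\sqrt{K_i}$. Apply the single pulse $d(0)=B_1$. For the time at which the pulse reaches stage $i$, choose the projections $b_{i,k}^*b_{i,k}$. Add the projection onto $\mathcal V_i^\perp$ to one of them. This addition has no effect, since all rows arriving at stage $i$ lie in $\mathcal V_i$.

The first stage leaves $B_1$ unchanged. Next, $\mathcal S_{i+1}F_i$ maps $B_i$ to the matrix whose $l$-th row is

$$
\sum_kF_i(l,k)\,(b_{i,k}b_{i+1,l}^*)\,b_{i+1,l}=\frac{K_i}{\sqrt{K_{i+1}}}\,b_{i+1,l}.
$$

This is a multiple of $B_{i+1}$ of norm $K_i$, so the norm grows by the factor $\sqrt{K_i}$. Altogether, $\gamma_{\rm mix}\ge\sqrt{K_1\cdots K_{m-1}}$. This number equals $\Gamma$ for suitable $K_i$ if $\Gamma<\infty$, and it can be made arbitrarily large otherwise.

**Lower bound in (b).** Take all $K_i=K:=2^s$. Let $u_{i,1},\dots,u_{i,K}\in\mathbb R^K$ be the columns of the $s$-fold Kronecker power of the planar rotation by $i\pi/(2m)$. For each $i$ they form an orthonormal basis, and

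$$|u_{i,k}^\top u_{j,l}|\le\vartheta:=\cos^s\frac{\pi}{2m}\qquad(i\ne j).$$

Let $\mathcal S_{i,k}$ be the $k$-th selector of $\Delta_i$, and let $\mathcal D$ be the delay by $L-1$ steps. Consider the parallel connection

$$e=2\sum_{i=1}^m\sum_{k=1}^Ku_{i,k}\,\mathcal S_{i,k}(u_{i,k}^\top d)-\mathcal Dd.$$

In (1), at most one vector from each basis is selected at any time. The Gram matrix of the selected vectors has norm at most $1+(m-1)\vartheta$, and so does the sum of their rank-one projections. Hence $\gamma_{\rm true}\le1+2(m-1)\vartheta$.

For $r=K$, the projections $u_{i,k}u_{i,k}^\top$ and the pulse $d(0)=I$, we obtain $e(L-1)=(2m-1)I$. Thus $\gamma_{\rm mix}\ge2m-1$, and the upper bound also shows $\gamma_{\rm true}>0$. ∎

Part (b) applies to the estimation problem of [1, Section 3] if a stable LTI plant is observed through $m$ unsynchronized samplers. For each stable LTI estimator, the error system is a parallel connection. The infimum of $\gamma_{\rm iqc}$ over these estimators is therefore within the factor $2m-1$ of the best true gain they can achieve, whatever the dwell-times are.

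### 3.3. A Feedback Loop with Two Samplers

From now on, $m=2$ and both operators have the period $N\ge2$. The admissible sequences $\Theta_i$ are then exactly the $N$-periodic sequences of projections whose values over one period sum to $I$. For a series connection, the best modular bound has a closed form.

**Lemma 3.4.** *Let $G$ be a stable scalar LTI system. For $e=\Delta_2G\Delta_1d$, we have*

$$\gamma_{\rm iqc}=\gamma_{\rm mix}=\max_{|\lambda|=1}\frac1N\sum_{\mu^N=\lambda}|G(\mu)|.$$

*Proof.* Denote the maximum by $g$. Uniform stability follows from Lemma 3.3.

Let $w=w\Theta_1$ and $v=v\Theta_2$ be in $\ell_2$, with Fourier transforms $\hat w,\hat v$ on the unit circle. Orthogonality of $\Theta_1(0),\dots,\Theta_1(N-1)$ gives

$$|\hat w(\mu)|^2=\sum_{k=0}^{N-1}\Big|\sum_{l\ge0}w(k+lN)\mu^{-lN}\Big|^2,$$

which depends only on $\mu^N$. The same holds for $|\hat v(\mu)|$. We use the normalized measure on the circle and average over rotations by $N$-th roots of unity to get

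$$|\langle v,Gw\rangle_{\ell_2}|\le\int|G|\,|\hat v|\,|\hat w|\le g\int|\hat v|\,|\hat w|\le g\|v\|\|w\|.$$

Thus $\gamma_{\rm mix}\le g$.

Conversely, let $\mu_1,\dots,\mu_N$ be the $N$-th roots of a maximizing $\lambda$. Write $G(\mu_k)=\phi_k|G(\mu_k)|$ with $|\phi_k|=1$, and define the rows

$$u(t):=N^{-1/2}(\mu_k^t)_{k=1}^N,\qquad v(t):=N^{-1/2}(\phi_k\mu_k^t)_{k=1}^N.$$

Any $N$ consecutive values of $u$ are orthonormal, and $u(t+N)=\lambda u(t)$. The same is true for $v$. Hence $\Theta_1=u^*u$ and $\Theta_2=v^*v$ are admissible in the sense of Lemma 2.5. The response to $d=u$ is $e=gv$ plus an exponentially decaying transient. Truncating $d$ after more and more steps yields $\gamma_{\rm mix}\ge g$. ∎

Now consider the scalar loop

$$
z_1=x,\qquad z_2=w_1,\qquad x(t+1)=a\,w_2(t), \tag{14}
$$

that is, $x(t+1)=a\,\delta_1(t)\delta_2(t)x(t)$.

**Theorem 3.5 (Failure for a Deadbeat Loop).** *Let both operators have the period $N\ge2$. For every $a\in\mathbb R$ and all schedules, (14) satisfies $x(2)=0$. It has a modular certificate of stability if and only if*

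$$|a|<N^2\sin^2\frac{\pi}{2N}.$$

*In particular, there is none for $|a|\ge\pi^2/4$, whatever $N$ is.*

The mechanism is that of the three-polarizer experiment in optics. At consecutive times, $\Delta_1$ acts like two crossed polarizers. A modular test must allow for $\Delta_2$ to be placed between them at an oblique angle.

*Proof.* The first claim follows from $\delta_1(0)\delta_1(1)=0$. By Theorem 2.6, a certificate therefore exists if and only if the systems

$$x(t+1)=a\,x(t)\Theta_1(t)\Theta_2(t)$$

are uniformly stable. They are well-posed with a common bound, since (14) has no algebraic loop. Put

$$\theta_k:=\frac{(2k-1-N)\pi}{N}\quad(k=1,\dots,N),\qquad \beta:=\frac1N\sum_{k=1}^N\cos\frac{\theta_k}2=\frac1{N\sin\frac{\pi}{2N}}.$$

*Necessity.* For real $\tau$, define the row $\varphi(\tau):=N^{-1/2}(e^{\jmath\theta_k\tau})_k$. As in the proof of Lemma 3.4, the sequences

$$\Theta_1(t)=\varphi(t)^*\varphi(t),\qquad \Theta_2(t)=\varphi(t+\tfrac12)^*\varphi(t+\tfrac12)$$

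are admissible. Since $\varphi(\tau)\varphi(\tau+\frac12)^*=\beta$, one trajectory is $x(t)=(a\beta^2)^t\varphi(t-\frac12)$. It does not decay if $|a|\beta^2\ge1$.

*Sufficiency.* The $N$-th roots of any unimodular number can be written as $e^{\jmath(\theta_k+\psi)}$ with $|\psi|\le\pi/N$. For $G(\mu)=1+\mu^{-1}$, the average in Lemma 3.4 is then $2\beta\cos(\psi/2)$. Its maximum is $2\beta$.

Consider a mixed trajectory with $w_1(\tau)\ne0$ for an integer $\tau\ge1$. Put $u(t):=w_1(t)/|w_1(t)|$ for $0\le t\le\tau$ and $v(t):=w_2(t)/|w_2(t)|$ for $0\le t<\tau$, and let both vanish at all other times. We may assume $a>0$. Since the $\Theta_i(t)$ are projections,

$$|w_1(\tau)|=a^\tau|w_1(0)|\prod_{t=0}^{\tau-1}\langle u(t),v(t)\rangle\langle v(t),u(t+1)\rangle,$$

and all $2\tau$ factors are positive. Their sum is $\langle u,Gv\rangle_{\ell_2}$. By Lemma 3.4 with the operators interchanged, this sum is at most $2\beta\sqrt{\tau(\tau+1)}$. The inequality of arithmetic and geometric means bounds the product by $\beta^{2\tau}(1+1/\tau)^\tau\le3\beta^{2\tau}$. Hence

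$$|x(\tau+1)|\le3a(a\beta^2)^\tau|x(0)|.$$

This also holds if $\tau=0$ or $w_1(\tau)=0$, and it proves uniform stability for $a\beta^2<1$. ∎

### 3.4. Example

The gap also appears for standard components. The sample-and-hold element used in [1, Section 2.6], with input $v$ and output $\tilde v$, is

$$z=v-x,\qquad w=\Delta(z),\qquad \tilde v(t)=x(t+1)=x(t)+w(t).$$

Connect two such elements of period $N$ in series, with unknown offset. This is a uniformly stable cascade. Each sample taken by the first element is picked up exactly once by the second and then held for $N$ steps. Thus $\gamma_{\rm true}=\sqrt N$.

In a mixed interconnection with zero initial state, each element satisfies

$$\tilde v(t)=\sum_{k=0}^{N-1}v(t-k)\Theta(t-k).$$

The terms of this sum are orthogonal, and hence $\|\tilde v\|=\sqrt N\|v\Theta\|$. Lemma 3.4 with $G(\mu)=1+\mu^{-1}+\dots+\mu^{1-N}$ now gives

$$
\frac{\gamma_{\rm iqc}}{\gamma_{\rm true}}=\Lambda_N:=\max_{|\lambda|=1}\frac1N\sum_{\mu^N=\lambda}\big|1+\mu+\dots+\mu^{N-1}\big|.
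$$

This is the Lebesgue constant of polynomial interpolation at the $N$-th roots of unity. Taking $\lambda=-1$ and using $\sin\theta\le\min(\theta,\pi-\theta)$, we find

$$
\Lambda_N\ge\frac1N\sum_{k=1}^N\frac1{\sin\frac{(2k-1)\pi}{2N}}\ge\frac4\pi\sum_{k\le N/2}\frac1{2k-1}\ge\frac2\pi\ln N.
$$

For $N=2$, the first of these bounds equals $\sqrt2$, so two sample-and-hold elements already attain the constant in Theorem 3.2(a). For $N=10$, every modular test overestimates the gain by a factor of more than $2.4$, regardless of the filters it uses.

## 4. Conclusions

An IQC test with one time-invariant multiplier per impulsive operator is, at its best, an exact test for copies of the plant on which different operators need not commute. This characterization separates the conservatism that better multipliers can remove from the conservatism inherent in modularity. The latter vanishes for one operator, is at most a factor $2m-1$ for uniformly stable parallel connections, and has the worst-case value $\sqrt{N_{(1)}\cdots N_{(m-1)}}$ for uniformly stable cascades. In feedback it can prevent any proof of stability.

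The extremal cascades constructed here place the operators in the order of increasing $N_i$. We have not determined the best constant for every other prescribed order, nor that for parallel connections with fixed finite periods. It would also be useful to know how much of the gap is recovered by multipliers that depend on only some of the clocks.

## Appendix A. Proofs of Auxiliary Results

*Proof of Lemma 2.4.* This is the standard argument of Perron and Datko. Both families are closed under time shifts. Under uniform stability, solve the equation for $g$ with respect to $w$ and apply the variation of constants formula. This bounds $\mathcal L^{-1}$ uniformly.

Conversely, suppose that the inverses are uniformly bounded. The operator $\mathcal L$ is block lower triangular in time, with square blocks of finite size. Its first diagonal block is onto, hence invertible, and its inverse is the first diagonal block of $\mathcal L^{-1}$. With shift invariance, this gives the first requirement in Definition 2.3.

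For $d=0$, an initial state acts like a right-hand side $(f,g)$ supported at $t=0$. Hence the tails $\tau(t):=\sum_{k\ge t}|x(k)|^2$ satisfy

$$\tau(t)\le c|x(t)|^2=c\big(\tau(t)-\tau(t+1)\big)$$

with a common constant $c>1$. It follows that $|x(t)|^2\le c(1-1/c)^t|x(0)|^2$. ∎

*Proof of Lemma 2.5.* For a Hermitian projection $E$, put

$$\hat E:=\begin{pmatrix}\operatorname{Re}E&\operatorname{Im}E\\-\operatorname{Im}E&\operatorname{Re}E\end{pmatrix},\qquad J:=\frac1{\sqrt2}\begin{pmatrix}I&-\jmath I\end{pmatrix}.$$

Then $\hat E$ is a real symmetric projection, $EJ=J\hat E$ and $JJ^*=I$. If the $E_i(\delta)$ sum to $I$, so do the $\hat E_i(\delta)$. Right multiplication by $J$ thus preserves norms and turns a trajectory for the $E_i(\delta)$ into a complex-valued trajectory of a mixed interconnection with $2r$ copies.

For a real plant, its real and imaginary parts are real trajectories, and their squared norms add up to that of the complex one. For a complex plant, stacking the two parts gives a trajectory of the associated real plant with the same norms. ∎
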